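\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\M{\mathbb{M}}
\newcommand\Lat{\mathbb{L}}
\newcommand\Rch{\mathcal{R}}
\newcommand\LST{\mathsf{LST}}
\newcommand\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Undecidability of Local State Transformation:\\ A Near-Optimal Gap for EPR Pairs, and\\ Dichotomies for Pure Seeds and Unital Noise}
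\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold unlimited copies of a bipartite state, the \emph{seed}, and want to generate a given mixed state by local operations. We prove three results about deciding whether they can. Firstly, for EPR pairs the problem admits essentially no computable approximation. For a target with $n$ qubits per party, it is undecidable whether it can be generated to arbitrary accuracy with no communication, or whether every protocol that exchanges $q$ qubits has squared fidelity at most $(q+1)g(n)/n$. Here $g$ is any computable nondecreasing unbounded function. The gap is optimal up to the factor $g$, since squared fidelity $\Omega(1/n)$ is always possible with no communication, and $n$ qubits of communication always suffice. Secondly, for a fixed pure seed with algebraic entries, and with the accuracy given as an input, the problem is undecidable exactly when the seed is entangled and its nonzero Schmidt coefficients lie in a geometric progression. This includes every entangled pure state of two qubits. Lastly, for a fixed seed on $\C^d\otimes\C^d$ with algebraic entries and both marginals maximally mixed, the problem is undecidable exactly when some perfectly correlated pair of local measurements disturbs the seed. In particular, it remains undecidable for dephased EPR pairs with any nonzero coherence.
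\end{abstract}

\section{Introduction}

In local state transformation, two parties share a seed state $\rho$ and must produce a target state $\sigma$ without communicating. Chen, Lin, Lin, Wei and Yao \cite{CLL23} studied the case of one copy of the seed and a classical target. For a pure seed, the question is whether some purification of the target has the Schmidt coefficients of the seed, and they showed that this is NP-hard. In their reduction the target forces the measurement operators to be projections, and a subset-sum problem then appears among the squared Schmidt coefficients.

Here we let the parties use as many copies as they like. Let $\Rch(\rho)$ be the set of bipartite states, of all finite dimensions, that are limits of states
\[
(\mathcal E\otimes\mathcal F)(\rho^{\otimes N}),
\]
where $N$ is arbitrary and $\mathcal E,\mathcal F$ are local channels. For a fixed seed $\rho$, consider the following promise problem.
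\begin{quote}
$\LST(\rho)$: given a state $\sigma$ with rational entries and a rational $\epsilon>0$, decide whether $\sigma\in\Rch(\rho)$ or $\sigma$ has trace distance at least $\epsilon$ from $\Rch(\rho)$.
\end{quote}
For classical seeds and targets this is decidable \cite{GKS16,DMN18}. Qin and Yao \cite{QY23} proved decidability for a class of noisy maximally entangled seeds and listed the general case as an open problem.

Copies of an entangled pure seed supply shared randomness, so they generate every classical correlation. Their Schmidt coefficients are still an obstruction for entangled targets. For example, local isometries applied to EPR pairs only give vectors whose nonzero Schmidt coefficients are equal. For a pure target this obstruction is well understood: the communication needed to prepare it from EPR pairs is governed by how widely its Schmidt coefficients are spread \cite{HW03,HL04,CH19}. One would like a computable counterpart for mixed targets, even a crude one. We show that there is none, and we determine, for two standard families of seeds, exactly which of them make $\LST(\rho)$ undecidable.

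\section*{Contributions}
Throughout, seeds have algebraic entries.
\begin{itemize}
\item For EPR seeds and targets on $n+n$ qubits, no algorithm distinguishes the targets that need no communication from those for which $q$ qubits of communication give squared fidelity at most $(q+1)g(n)/n$, for every $q$ (Theorem \ref{thm:epr}). The function $g$ is computable, nondecreasing and unbounded, and otherwise arbitrary. Thus a target may need no communication at all, or $n^{1-o(1)}$ qubits even for fidelity $0.01$, and we cannot decide which.

\item For a pure seed $\psi$, the problem $\LST(\psi)$ is undecidable if and only if $\psi$ is entangled and its nonzero Schmidt coefficients lie in a geometric progression (Theorem \ref{thm:pure}).

\item For a seed $\rho$ on $\C^d\otimes\C^d$ with both marginals maximally mixed, that is, a maximally entangled state after unital noise, $\LST(\rho)$ is undecidable if and only if $\rho$ has a \emph{coherent common bit} (Theorem \ref{thm:mixed}). The undecidable direction needs only one maximally mixed marginal, and it holds for a fixed $\epsilon$ depending on $\rho$.
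\end{itemize}
We do not classify all mixed seeds. An open case is given at the end of the paper.

The main technical result is an amplification theorem (Theorem \ref{thm:spread}). From a Turing machine we build a subspace of a bipartite system. If the machine halts, the subspace contains a maximally entangled vector once local ancillas are added. If it does not, every such vector has widely spread Schmidt coefficients, whatever the ancillas are. The subspace has many layers. Each layer pushes the Schmidt coefficients down unless a certain nonlocal game can be won, and a bounded potential limits the total weight that can pass any one scale. The resulting large gap is also what lets undecidability survive noise. Partially entangled seeds need a different argument, because their tensor powers are already widely spread. There we use the discreteness of the set in which their Schmidt coefficients lie.

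\section*{Related work}

Decidability of non-interactive simulation from classical sources is due to Ghazi, Kamath and Sudan \cite{GKS16} for binary targets, and to De, Mossel and Neeman \cite{DMN18} in general. Beigi \cite{Bei13} and Delgosha and Beigi \cite{DB14} gave necessary conditions in the quantum case. The decidable half of Theorem \ref{thm:mixed} is a short consequence of the theorem of Qin and Yao \cite{QY23}.

Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNV20}. That theorem concerns players who receive private questions. In local state transformation there are no inputs, and every target is generated by some seed of its own size, so the hardness has to come from the restriction on the seed. Dong, Jiang, Qin, Yao and Zhou \cite{DJQ26} recently proved a dichotomy for $\mathrm{MIP}^*$ under unital noise. They showed that dephased EPR pairs simulate any number of perfect ones with a constant loss in acceptance probability. We use such a simulation in Lemma \ref{lem:onehot}. It does not by itself give hardness of state transformation, because a constant loss erases a small gap.

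Lower bounds on communication from the spread of Schmidt coefficients are due to Hayden and Winter \cite{HW03} and Harrow and Lo \cite{HL04}, and Lemma \ref{lem:comm} follows their method. Pure targets without communication are studied in \cite{GC23,Ent26}. Lemma \ref{lem:embezzle} is a form of embezzlement \cite{vDH03}. The role of the group generated by ratios of Schmidt coefficients goes back to Araki and Woods \cite{AW68}; see also \cite{vLS24,Ent26}. We claim no novelty for these three lemmas and include their proofs for completeness.

\section*{Preliminaries}

We identify a vector in $\C^a\otimes\C^b$ with an $a\times b$ matrix $X$. Its Schmidt coefficients are its singular values, and $A\otimes B^T$ acts as $X\mapsto AXB$. We write $\langle X,Y\rangle=\tr X^\dagger Y$, and $\|X\|$, $\|X\|_1$, $\|X\|_\op$ for the Hilbert--Schmidt, trace and operator norms. For a tuple of matrices, $\|(W_u)_u\|^2=\sum_u\|W_u\|^2$. A nonzero matrix is \emph{flat} if its nonzero singular values are equal. The EPR pair is $\Phi$, and the fidelity is $\mathrm F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$. Rational entries are entries in $\mathbb Q(i)$.

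For a space $F$, the notation $X\in F\otimes\M$ means that $X\in F\otimes\C^{a\times b}$ for some $a,b$. Linear maps defined on $F$ act on such $X$ as the identity on the second factor. If $F\subseteq\C^{d\times d}$ and $\Pi_F$ is the orthogonal projection onto $F$, put
\[
\val_\rho(F)=\max\{\tr(\Pi_F\sigma):\ \sigma\in\Rch(\rho)\text{ is a state on }\C^d\otimes\C^d\}.
\]
By composing protocols, $\tau\in\Rch(\rho)$ implies $\Rch(\tau)\subseteq\Rch(\rho)$.

\begin{definition}
A \emph{common bit} of $\rho$ is a pair of local projections $P,Q$ with $(P\otimes I)\rho=(I\otimes Q)\rho$ and $0<\tr((P\otimes I)\rho)<1$. It is \emph{coherent} if $P\otimes I$ does not commute with $\rho$.
\end{definition}

We use the following known results.
\begin{enumerate}
\item[(F1)] \cite{JNV20}; see \cite{CM24} for the synchronous formulation. From a Turing machine one can compute a finite two-player game with the following properties. If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$. If it halts, there is a perfect finite-dimensional synchronous strategy. In particular, there are projective measurements $\{e_{s,a}\}_a$ on one space $\C^D$, one for each question $s$, with $e_{s,a}e_{t,b}=0$ whenever the questions $(s,t)$ have positive probability and the answers $(a,b)$ are rejected.
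\item[(F2)] \cite{BK02}. For positive semidefinite matrices $\rho_u$ there is a POVM $\{M_u\}$ with $\sum_{u\ne v}\tr(M_u\rho_v)\le\sum_{u\neq v}\|\sqrt{\rho_u}\sqrt{\rho_v}\|_1$.
\item[(F3)] \cite{GB02}. Every Hermitian $\tau$ of trace one on $\C^d\otimes\C^d$ with $\|\tau-I/d^2\|\le1/d^2$ is a separable state.
\item[(F4)] \cite{QY23}. Let $\tau$ be a state on $\C^d\otimes\C^d$ with both marginals maximally mixed and with maximal correlation below one. There is a halting algorithm that, given $\sigma$ and $\delta>0$, accepts if some state generated from copies of $\tau$ is $\delta$-close to $\sigma$, and rejects if all such states are $2\delta$-far from $\sigma$.
\end{enumerate}

For a pure state $\psi$, let $\mathcal G(\psi)$ be the multiplicative group generated by the ratios of its nonzero Schmidt coefficients.

\begin{lemma}\label{lem:embezzle}
If $\psi$ is an entangled pure state and $\varphi$ is a pure state with $\mathcal G(\varphi)\subseteq\mathcal G(\psi)$, then $\varphi\in\Rch(\psi)$. In particular, $\Rch(\psi)$ contains every flat pure state.
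\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_d>0$ be the squared Schmidt coefficients of $\psi$, where $d\ge2$, and write $\lambda^v=\prod_i\lambda_i^{v_i}$. Those of $\varphi$ have the form $p_a=p_1\lambda^{v(a)}$, where $v(a)\in\Z^d$ has coordinate sum zero. For each type $n\in\Z_{\ge0}^d$ with sum $N$, the state $\psi^{\otimes N}$ has $\binom Nn$ squared Schmidt coefficients equal to $\lambda^n$. Call $n$ typical if $|n_i-N\lambda_i|\le N^{2/3}$ for all $i$.

Fix $\epsilon\in(0,1)$. Let $\chi$ be a vector that has, for each typical $n$, exactly $\lfloor(1-\epsilon)p_1\binom Nn\rfloor$ squared Schmidt coefficients equal to $\lambda^n/p_1$. The multinomial coefficients of typical types tend to infinity, so $\|\chi\|^2\to1-\epsilon$. The squared coefficients of $\varphi\otimes\chi$ are the numbers $\lambda^{n+v(a)}$, and we label such a coefficient by $n'=n+v(a)$. For the labels that occur, $\binom N{n'-v(a)}/\binom N{n'}\to\lambda^{v(a)}$ uniformly. Hence for large $N$ the label $n'$ is used at most
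\[
(1-\epsilon)p_1\sum_a\binom N{n'-v(a)}=(1-\epsilon+o(1))\binom N{n'}\le\binom N{n'}
\]
times. So local isometries take $\psi^{\otimes N}$ to $\varphi\otimes\chi$ plus an orthogonal vector of squared norm $\epsilon+o(1)$. Discard the registers of $\chi$, and let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

The next lemma turns a subspace into explicit targets.

\begin{lemma}\label{lem:list}
Let $\rho$ have a common bit. Given a subspace $F\subseteq\C^{d\times d}$ with an algebraic basis and rationals $a\in(0,1]$, $\gamma\in(0,1)$, one can compute a finite list of rational states $\sigma$, all with $\tr(\Pi_F\sigma)\ge a-\gamma$, such that if $\val_\rho(F)\ge a$ then some member of the list is in $\Rch(\rho)$.
\end{lemma}
\begin{proof}
The common bit gives unlimited shared randomness. So in each dimension $\Rch(\rho)$ is convex and contains the separable states. Compute a finite set of rational states that is $\gamma/d^2$-dense in the set of states, and keep those with $\tr(\Pi_F\sigma)\ge a-\gamma$. Suppose $\sigma^*\in\Rch(\rho)$ has $\tr(\Pi_F\sigma^*)\ge a$. Some point $\sigma$ of the dense set is within $\gamma/d^2$ of $(1-\gamma)\sigma^*+\gamma I/d^2$. Then $\sigma=(1-\gamma)\sigma^*+\gamma\tau$, where $\tau$ is a separable state by (F3). This $\sigma$ is kept, and it lies in $\Rch(\rho)$.
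\end{proof}

All our reductions end in the same way. From a Turing machine we compute a finite list of instances that contains a yes-instance if the machine halts, and only no-instances otherwise. Given an algorithm for the promise problem, run it on all members in parallel until one accepts or all reject. This would decide halting.

\section{The case that the seed is an EPR pair}

\subsection{From games to orthogonality relations}

We first restate (F1) in a form that mentions neither questions nor measurements. A \emph{system} is a graph $\Gamma$ on a set $U$ of $m$ vertices, together with a partition of $U$ into cliques $U_s$, $s\in S$, each of size at least two. We write $|\Gamma|$ for the number of edges. Let
\[
E=\Big\{w\in\C^U:\ \sum_{u\in U_s}w_u\text{ does not depend on }s\Big\}.
\]
An element $W\in E\otimes\M$ is a tuple $(W_u)_{u\in U}$ of matrices of one size whose sums over the cliques agree. Its \emph{defect} is
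\[
\delta(W)=\sum_{uv\in\Gamma}\big(\|W_u^\dagger W_v\|_1+\|W_uW_v^\dagger\|_1\big).
\]

\begin{definition}
A system is \emph{satisfiable} if there are projections $e_u$ on some $\C^D$, $D\ge1$, with $\sum_{u\in U_s}e_u=I$ for all $s$ and $e_ue_v=0$ for all edges $uv$. It is \emph{frustrated} if $\delta(W)\ge c\|W\|^2$ for all $W\in E\otimes\M$, where $c=1/(100m^8)$.
\end{definition}

\begin{lemma}\label{lem:system}
From a Turing machine one can compute a system that is satisfiable if the machine halts and frustrated otherwise.
\end{lemma}
\begin{proof}
Take the game in (F1), adding an always rejected answer if needed so that each question has at least two answers. Let $S$ be the disjoint union of Alice's and Bob's question sets, and let $U_s$ consist of the pairs $(s,a)$ with $a$ an answer. Besides the edges within each $U_s$, join Alice's $(s,a)$ to Bob's $(t,b)$ when $(s,t)$ has positive probability and $(a,b)$ is rejected. If the machine halts, (F1) gives the projections.

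Suppose it does not halt. Let $W\in E\otimes\M$ have norm one and defect $\delta\le1/m$, and let $W_0$ be the common sum over the cliques. For each $s$ we have $\big|\|W_0\|^2-\sum_{u\in U_s}\|W_u\|^2\big|\le\delta$. Since $|S|\le m/2$, this gives $1/m\le\|W_0\|^2\le2$.

Apply (F2) to the matrices $W_uW_u^\dagger$, $u\in U_s$. By polar decomposition its right-hand side is $\sum_{u\ne v}\|W_u^\dagger W_v\|_1\le2\delta$. The resulting POVM satisfies $\|M_uW_v\|^2\le2\delta$ for distinct $u,v\in U_s$, and $\|(I-M_u)W_u\|^2\le2\delta$. The same argument for the matrices $W_u^\dagger W_u$ gives POVMs $\{N_u\}_{u\in U_s}$. Therefore
\[
\|M_uW_0-W_u\|\le m\sqrt{2\delta},\qquad\|W_0N_u-W_u\|\le m\sqrt{2\delta}.
\]
Let the players share $W_0/\|W_0\|$ and measure $\{M_u\}$ and $\{N_v^T\}$. A rejected pair $uv$ is an edge, and its probability given the questions is
\[
\frac{\langle M_uW_0,W_0N_v\rangle}{\|W_0\|^2}\le m\big(\delta+(1+\sqrt2)\,m\sqrt{2\delta}\big)\le5m^2\sqrt\delta .
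\]
So the players lose with probability at most $5m^4\sqrt\delta$. This is at least $1/2$, whence $\delta\ge c$.
\end{proof}

\subsection{Spreading the Schmidt coefficients}

\begin{definition}
A matrix $X$ with $\|X\|=1$ is \emph{$\beta$-spread} if, for every $x>0$, its squared singular values in $[x,ex)$ sum to at most $\beta$.
\end{definition}

Fix a system and orient its edges. We define three linear maps from $\C^U$ to square matrices of size $4|\Gamma|$. The first two are
\[
\mathsf A(w)=\bigoplus_{uv\in\Gamma}\begin{pmatrix}w_u&w_v\\0&0\end{pmatrix}\oplus\begin{pmatrix}w_u&0\\w_v&0\end{pmatrix},\qquad
\mathsf B(w)=\bigoplus_{uv\in\Gamma}\begin{pmatrix}w_u&0\\0&w_v\end{pmatrix}\oplus\begin{pmatrix}w_u&0\\0&w_v\end{pmatrix}.
\]
The third, $\mathsf C(w)$, is the row $(w_u)_{u\in U}$ padded with zeros. For every tuple $W$,
\begin{equation}\label{eq:norms}
\|\mathsf A(W)\|^2=\|\mathsf B(W)\|^2\le2m\|W\|^2.
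\end{equation}
For $r\ge1$, let $F_r$ be the image of $E^{\otimes r}$ under the map
\begin{equation}\label{eq:layers}
w\longmapsto\bigoplus_{j=1}^r\big(\mathsf B^{\otimes(j-1)}\otimes\mathsf C\otimes\mathsf A^{\otimes(r-j)}\big)(w).
\end{equation}
It is a space of square matrices of size $r(4|\Gamma|)^r$, and it has a rational basis.

\begin{theorem}\label{thm:spread}
There is an integer $C$, computable from $m$, such that the following holds for all $r$. If the system is satisfiable, then $F_r\otimes\M$ contains a flat matrix. If it is frustrated, then every unit vector in $F_r\otimes\M$ is $(C/r)$-spread.
\end{theorem}

The proof uses the potential
\[
h_t(X)=t\ln\det(I+X^\dagger X/t),\qquad t>0.
\]
It depends only on the nonzero singular values of $X$, adds over direct sums, and satisfies $0\le h_t(X)\le\|X\|^2$. For a tuple $W$ put
\[
G_t(W)=h_t(\mathsf B(W))-h_t(\mathsf A(W)),\qquad L=\sum_uW_uW_u^\dagger,\qquad R=\sum_uW_u^\dagger W_u .
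\]
The first lemma is a quantitative form of Fischer's determinant inequality.

\begin{lemma}\label{lem:gain}
For every tuple $W$ and every edge $uv$, both
\[
\|(R+t)^{-1/2}W_u^\dagger W_v(R+t)^{-1/2}\|^2\quad\text{and}\quad\|(L+t)^{-1/2}W_uW_v^\dagger(L+t)^{-1/2}\|^2
\]
are at most $G_t(W)/t$.
\end{lemma}
\begin{proof}
Let $D_u=t+W_u^\dagger W_u$ and $N=D_u^{-1/2}W_u^\dagger W_vD_v^{-1/2}$. Taking a Schur complement gives
\[
h_t(W_u)+h_t(W_v)-h_t\big((W_u\ \ W_v)\big)=-t\ln\det(I-N^\dagger N)\ge t\|N\|^2.
\]
Since $D_u^{-1},D_v^{-1}\ge(R+t)^{-1}$, the quantity $\|N\|^2=\tr(D_u^{-1}W_u^\dagger W_vD_v^{-1}W_v^\dagger W_u)$ is at least the first expression in the statement. Replacing every matrix by its adjoint treats the column block and the second expression. Finally, $G_t(W)$ is the sum of these nonnegative differences over all blocks.
\end{proof}

Next we show that $L$ and $R$ have their weight at nearly the same scales. For $i\in\Z$, let $P_i$ and $Q_i$ be the spectral projections of $L$ and $R$ onto $[e^i,e^{i+1})$, and put
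\[
b_i(W)=\tr(LP_i)+\tr(RQ_i).
\]

\begin{lemma}\label{lem:scales}
For all $i,l\in\Z$ we have $\sum_u\|P_iW_uQ_l\|^2\le m\,e^{1-|i-l|}\,b_{\max(i,l)}(W)$.
\end{lemma}
\begin{proof}
By symmetry let $i\ge l$. The matrix $P_iW_uQ_l$ has rank at most $\rank P_i\le e^{-i}b_i(W)$. Its squared operator norm is at most $\|Q_lRQ_l\|_\op\le e^{l+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Suppose the projections $\mathbf e=(e_u)$ satisfy the system. Then $\mathbf e\in E\otimes\M$. Since $e_u+e_v$ is a projection for each edge, $\mathsf A(\mathbf e)$ and $\mathsf B(\mathbf e)$ are nonzero partial isometries. So is $\mathsf C(\mathbf e)/\sqrt{|S|}$, because $\sum_ue_u=|S|\,I$. Hence the image of $\mathbf e^{\otimes r}$ under \eqref{eq:layers} is flat.

Now let the system be frustrated, and let $X$ be the image of $w\in E^{\otimes r}\otimes\M$, with $\|X\|=1$.

\smallskip\noindent\emph{Step 1: the total gain is small.}
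For $1\le j\le r$ let
\[
W^{(j)}=\big(\mathsf B^{\otimes(j-1)}\otimes\mathrm{id}\otimes\mathsf A^{\otimes(r-j)}\big)(w).
\]
Collecting all matrix factors into one, we regard $W^{(j)}$ as an element of $E\otimes\M$. Up to a reordering of rows and columns, the $j$-th block of $X$ is $\mathsf C(W^{(j)})$. Its nonzero squared singular values are the nonzero eigenvalues of the matrix $L$ of the tuple $W^{(j)}$. In particular, $\sum_j\|W^{(j)}\|^2=1$.

For $0\le j\le r$ let $Z_j=(\mathsf B^{\otimes j}\otimes\mathsf A^{\otimes(r-j)})(w)$. Up to reordering, $Z_{j-1}=\mathsf A(W^{(j)})$ and $Z_j=\mathsf B(W^{(j)})$. By \eqref{eq:norms}, all $Z_j$ have the same norm, and its square is at most $2m\min_j\|W^{(j)}\|^2\le2m/r$. Thus for every $t>0$,
\begin{equation}\label{eq:telescope}
\sum_{j=1}^rG_t(W^{(j)})=h_t(Z_r)-h_t(Z_0)\le\frac{2m}r .
\end{equation}

\noindent\emph{Step 2: a cutoff at the heaviest scale.}
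Let
\[
b=\max_{i\in\Z}\sum_{j=1}^rb_i(W^{(j)}),
\]
let $i_0$ attain the maximum, and put $t=e^{i_0}$. An interval $[x,ex)$ meets at most two of the intervals $[e^i,e^{i+1})$, so $X$ is $2b$-spread. It remains to bound $b$.

We use a slowly varying cutoff, as in the usual localization arguments for Schr\"odinger operators. For an integer $k\geq 1$ to be chosen, let $f_i=\max\{0,1-|i-i_0|/k\}$. For a tuple $W$ set $f(L)=\sum_if_iP_i$, $f(R)=\sum_if_iQ_i$, and
\[
W'_u=f(L)W_u,\qquad W''_u=W_uf(R),\qquad\epsilon(W)=\|W'-W''\|.
\]
Then $\epsilon(W)^2=\sum_{i,l}(f_i-f_l)^2\sum_u\|P_iW_uQ_l\|^2$. We have $\sum_i(f_i-f_{i+1})^2=2/k$, so the triangle inequality gives $\sum_i(f_i-f_{i+p})^2\le2p^2/k$ for all $p\in\Z$. By Lemma \ref{lem:scales} and the maximality of $b$,
\begin{equation}\label{eq:error}
\sum_{j=1}^r\epsilon(W^{(j)})^2\le mb\sum_{p\in\Z}e^{1-|p|}\,\frac{2p^2}k\le\frac{22\,mb}k .
\end{equation}

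\noindent\emph{Step 3: weight at that scale forces a gain.}
Let $W\in E\otimes\M$. Write $G=G_t(W)$, $\epsilon=\epsilon(W)$ and $y=\|W'\|+\|W''\|$. An eigenvalue $x$ at which the cutoff is nonzero satisfies $x+t\le2e^k\min\{x,t\}$. Hence
\[
\|f(R)(R+t)^{1/2}\|^2\le2e^k\|W''\|^2,\qquad\|f(R)(R+t)^{1/2}\|_\op^2\le2e^kt .
\]
For an edge $uv$, H\"older's inequality and Lemma \ref{lem:gain} now give
\[
\|(W''_u)^\dagger W''_v\|_1=\|f(R)W_u^\dagger W_vf(R)\|_1\le2e^k\|W''\|\sqrt G .
\]
In the same way $\|W'_u(W'_v)^\dagger\|_1\le2e^k\|W'\|\sqrt G$. Also $\|(W'_u)^\dagger W'_v-(W''_u)^\dagger W''_v\|_1\le\epsilon y$.

The tuple $W'$ lies in $E\otimes\M$, since all its entries were multiplied by the same matrix. As the system is frustrated,
\[
c\|W'\|^2\le\delta(W')\le m^2y\,\big(2e^k\sqrt G+\epsilon\big).
\]
From $y\le2\|W'\|+\epsilon$ and $\epsilon\le y$ we get $y^2\le8\|W'\|^2+2\epsilon y$. Therefore $y\le a(e^k\sqrt G+\epsilon)$ with $a=16m^2/c$. Since $f_{i_0}=1$,
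\[
b_{i_0}(W)\le\|W'\|^2+\|W''\|^2\le y^2\le2a^2\big(e^{2k}G+\epsilon^2\big).
\]
Sum this over $W=W^{(1)},\dots,W^{(r)}$ and use \eqref{eq:telescope} and \eqref{eq:error}:
\[
b\le\frac{4a^2e^{2k}m}r+\frac{44a^2m}k\,b .
\]
With $k=\lceil88a^2m\rceil$ we obtain $b\le8a^2e^{2k}m/r$. Any integer $C\ge16a^2e^{2k}m$ works.
\end{proof}

\subsection{On the communication needed to generate a mixed state}

A protocol with $q$ qubits of communication starts from any number of EPR pairs. The parties apply local isometries and send at most $q$ qubits in total, in either direction and in any number of rounds. At the end they discard their ancillas. Classical messages and local channels are special cases.

\begin{lemma}\label{lem:comm}
Suppose every unit vector in $F\otimes\M$ is $\beta$-spread. Then the output $\sigma'$ of any protocol with $q$ qubits of communication satisfies $\tr(\Pi_F\sigma')\le18\beta(q+1)$.
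\end{lemma}
\begin{proof}
Let $D$ be the initial Schmidt rank, and let $Y$ be the state before the ancillas are discarded. Sending a qubit replaces a block column $\binom{Y_0}{Y_1}$ by the block row $(Y_0\ Y_1)$, or conversely. This at most doubles the rank and the squared operator norm. Thus
\[
\|Y\|_\op^2\le2^q/D,\qquad\|Y\|_1^2\le\rank Y\le2^qD .
\]
We may assume $(\Pi_F\otimes I)Y\neq0$. Let $X$ be its normalization, so that $\tr(\Pi_F\sigma')=|\langle X,Y\rangle|^2$. Put $x_\pm=2^{\pm q}\beta/D$. Split the singular value decomposition as $X=X_-+X_0+X_+$, according to whether the squared singular value lies below $x_-$, in $[x_-,x_+)$, or at least at $x_+$. Then
\[
\|X_-\|_\op\le\sqrt{x_-},\qquad\|X_0\|^2\le2q\beta,\qquad\|X_+\|_1\le\sum_{l\ge0}\frac\beta{\sqrt{e^lx_+}}\le\frac{3\beta}{\sqrt{x_+}} .
\]
So $|\langle X,Y\rangle|\le\sqrt\beta+\sqrt{2q\beta}+3\sqrt\beta\le\sqrt{18\beta(q+1)}$.
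\end{proof}

\begin{theorem}\label{thm:epr}
Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. No algorithm, given a rational state $\sigma$ with $n$ qubits per party, distinguishes the following two cases.
\begin{itemize}
\item[Yes:] $\sigma\in\Rch(\Phi)$.
\item[No:] For every $q\ge0$, the output $\sigma'$ of every protocol with $q$ qubits of communication satisfies $\mathrm F(\sigma,\sigma')^2\le(q+1)\,g(n)/n$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a Turing machine, compute the system of Lemma \ref{lem:system} and the constant $C$ of Theorem \ref{thm:spread}. Let $n_0=\lceil\log_2(8|\Gamma|)\rceil$, and find $r>C$ with $g(rn_0)\ge28Cn_0$. Put $n=rn_0$ and $\beta=C/r$. Since $r(4|\Gamma|)^r\le2^n$, we may regard $F_r$ as a subspace of $n+n$ qubits. Compute the list of Lemma \ref{lem:list} for $F_r$, with $a=1$ and $\gamma=\beta$.

If the machine halts, $F_r\otimes\M$ contains a flat unit vector. By Lemma \ref{lem:embezzle}, $\val_\Phi(F_r)=1$, so the list contains a yes-instance.

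If it does not halt, let $\sigma$ be in the list and let $\sigma'$ be the output of a protocol with $q$ qubits of communication. Fidelity does not decrease under the measurement $\{\Pi_{F_r},I-\Pi_{F_r}\}$. By Lemma \ref{lem:comm},
\[
\mathrm F(\sigma,\sigma')^2\le\big(\sqrt{18\beta(q+1)}+\sqrt\beta\big)^2\le28\beta(q+1)\le(q+1)\,g(n)/n .
\]
So every member of the list is a no-instance.
\end{proof}

Both the fidelity and the communication in this theorem are optimal up to the factor $g$.

\begin{proposition}
Every state $\sigma$ with $n$ qubits per party can be prepared exactly with $n$ qubits of communication. Moreover, some $\sigma'\in\Rch(\Phi)$ has $\mathrm F(\sigma,\sigma')^2\ge1/(4n+4)$.
\end{proposition}
\begin{proof}
For the first claim, Alice prepares $\sigma$ and sends Bob his part. For the second, take a purification whose purifying system belongs to Bob. It has at most $2^n$ Schmidt coefficients, so the squared coefficients above $2^{-n-1}$ sum to at least $1/2$. One of $n+1$ dyadic intervals $(x,2x]$ therefore contains $k$ of them with total weight $p\ge1/(2n+2)$. The flat state on the same Schmidt vectors has squared overlap at least $kx\ge p/2$ with the purification. It lies in $\Rch(\Phi)$ by Lemma \ref{lem:embezzle}.
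\end{proof}

\section{The case that the seed is an arbitrary pure state}

Call a pure state $\psi$ \emph{geometric} if its nonzero Schmidt coefficients lie in one geometric progression. Equivalently, $\mathcal G(\psi)$ is trivial or cyclic. Otherwise $\mathcal G(\psi)$ is dense in the positive reals.

\begin{theorem}\label{thm:pure}
Let $\psi$ be a pure state with algebraic entries. Then $\LST(\psi)$ is undecidable if $\psi$ is entangled and geometric, and it is decidable otherwise.
\end{theorem}

The case that needs a new argument is $\mathcal G(\psi)=\kappa^\Z$ with $\kappa>1$. The number $\kappa$ is then algebraic. We call any set $\Lat=\{0\}\cup x\kappa^\Z$, with $x>0$, a \emph{ladder}. An \emph{$\Lat$-matrix} is a matrix whose singular values all lie in $\Lat$. Local isometries take $\psi^{\otimes N}$ to an $\Lat$-matrix for some ladder $\Lat$. By Mirsky's inequality for singular values, the squared distance from $X$ to the $\Lat$-matrices of the same size is
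\begin{equation}\label{eq:mirsky}
\sum_i\dist(s_i(X),\Lat)^2,
\end{equation}
where the $s_i(X)$ are the singular values of $X$. In particular, it adds over direct sums.

\subsection{A test for orthogonality}

We first show that a repeated singular value of an $\Lat$-matrix cannot split to first order.

\begin{lemma}\label{lem:twopoint}
Let $X,Y$ be $\Lat$-matrices of the same size, and let $H$ be a Hermitian contraction commuting with $X^\dagger X$. Then
\[
|\re\langle XH,Y-X\rangle|\le\frac\kappa{\kappa-1}\,\|Y-X\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\widehat X=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$. Choose right singular vectors of $X$ that diagonalize $H$. They give a common orthonormal eigenbasis $\{\xi_i\}$ of $\widehat X$ and $\widehat{XH}$, with eigenvalues $x_i\in\pm\Lat$ and $\theta_ix_i$, where $|\theta_i|\le1$. Let $\{\eta_l\}$ be an orthonormal eigenbasis of $\widehat Y$, with eigenvalues $y_l\in\pm\Lat$, and let $c_{il}=|\langle\xi_i,\eta_l\rangle|^2$. Then
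\[
2\re\langle XH,Y-X\rangle=\sum_{i,l}c_{il}\,\theta_ix_i(y_l-x_i),\qquad2\|Y-X\|^2=\sum_{i,l}c_{il}(y_l-x_i)^2 .
\]
Distinct $x,y\in\pm\Lat$ satisfy $|y-x|\ge(1-1/\kappa)|x|$, so the inequality holds term by term.
\end{proof}

This lemma only detects couplings between equal singular values. To detect the others, we attach a register that shifts the ladder by $j$ rungs. For $j\in\Z$ and $0\le z<1$ define
\[
S_j=\begin{pmatrix}1&0\\0&\kappa^j\\0&0\\0&0\end{pmatrix},\qquad
T_{j,z}=\begin{pmatrix}0&z\kappa^j\\0&0\\1&0\\0&\sqrt{1-z^2}\,\kappa^j\end{pmatrix}.
\]
They satisfy
\begin{equation}\label{eq:ST}
S_j^\dagger S_j=T_{j,z}^\dagger T_{j,z}=\mathrm{diag}(1,\kappa^{2j}),\qquad S_j^\dagger T_{j,z}=z\kappa^j\ket0\bra1 .
\end{equation}

\begin{lemma}\label{lem:resonance}
Given $\eta>0$, one can compute an integer $J\geq0$ and a rational $\zeta\in(0,1)$ with the following property. Let $\|W_1\|^2+\|W_2\|^2\le1$. Suppose that for some ladder $\Lat$ each of the matrices
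\[
S_j\otimes W_1+T_{j,z}\otimes W_2,\qquad|j|\le J,\quad z\in\{0,\zeta\},
\]
is within distance $\zeta^2$ of an $\Lat$-matrix. Then $\|W_1^\dagger W_2\|_1\le\eta$.
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ below depend only on $\kappa$ and $J$, and they are computable.

Let $R=W_1^\dagger W_1+W_2^\dagger W_2$. By \eqref{eq:ST}, the matrix with $j=z=0$ has the singular values of $I_2\otimes R^{1/2}$. Round each eigenvalue of $R^{1/2}$ to a nearest point of $\Lat$. By \eqref{eq:mirsky} this gives a matrix $\Lambda\ge0$, supported within the support of $R$, with $\|\Lambda-R^{1/2}\|\le\zeta^2$ and $\|\Lambda\|\le2$. Put $V_a=W_aR^{-1/2}$ for $a=1,2$, with the inverse taken on the support, and $K=V_1^\dagger V_2$. Then $V_1^\dagger V_1+V_2^\dagger V_2$ is the support projection of $R$, the matrix $K$ is a contraction, and
\begin{equation}\label{eq:LKL}
\|W_1^\dagger W_2-\Lambda K\Lambda\|_1\le3\zeta^2 .
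\end{equation}

Fix $j$ with $|j|\le J$, and let $X_z=S_j\otimes V_1\Lambda+T_{j,z}\otimes V_2\Lambda$. By \eqref{eq:ST},
\[
X_z^\dagger X_z=D^2+zD\widehat KD,\qquad D=\mathrm{diag}(1,\kappa^j)\otimes\Lambda,\qquad\widehat K=\begin{pmatrix}0&K\\K^\dagger&0\end{pmatrix}.
\]
So $X_0$ is an $\Lat$-matrix. We have $\|X_\zeta-X_0\|=O(\zeta)$, and by hypothesis there is an $\Lat$-matrix $Y$ with $\|Y-X_\zeta\|=O(\zeta^2)$.

Let $H$ be the block-diagonal part of $\widehat K$ with respect to the eigenspaces of $D$. It is a Hermitian contraction commuting with $X_0^\dagger X_0=D^2$. By Lemma \ref{lem:twopoint},
\begin{align*}
\zeta\tr(HD\widehat KD)&=\tr\big(H(X_\zeta^\dagger X_\zeta-X_0^\dagger X_0)\big)\\
&=2\re\langle X_0H,X_\zeta-X_0\rangle+O(\zeta^2)\\
&=2\re\langle X_0H,Y-X_0\rangle+O(\zeta^2)=O(\zeta^2).
\end{align*}
Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_a$. Then $\tr(HD\widehat KD)=2\sum_{\lambda_a=\kappa^j\lambda_b}|K_{ab}|^2\lambda_a^2$, and hence
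\[
\sum_{\lambda_a=\kappa^j\lambda_b}|K_{ab}|^2\lambda_a\lambda_b=O(\zeta)\qquad(|j|\le J).
\]
Every pair $(a,b)$ not covered by these sums has $\lambda_a\lambda_b\le\kappa^{-J}(\lambda_a^2+\lambda_b^2)$. Since $K$ is a contraction, such pairs contribute at most $2\kappa^{-J}\|\Lambda\|^2\le8\kappa^{-J}$. So
\[
\|\Lambda^{1/2}K\Lambda^{1/2}\|^2=\sum_{a,b}|K_{ab}|^2\lambda_a\lambda_b\le8\kappa^{-J}+O(\zeta).
\]
H\"older's inequality with exponents $4,2,4$ gives $\|\Lambda K\Lambda\|_1\le\|\Lambda\|\,\|\Lambda^{1/2}K\Lambda^{1/2}\|$. In view of \eqref{eq:LKL}, it suffices to choose first $J$ large and then $\zeta$ small.
\end{proof}

\subsection{The classification of pure seeds}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
If $\psi$ is a product state, then $\Rch(\psi)$ consists of the product states. If $\mathcal G(\psi)$ is dense, then by Lemma \ref{lem:embezzle} the set $\Rch(\psi)$ contains a dense set of pure states in every dimension, and hence all states. In both cases the problem is decidable. If $\psi$ is entangled and flat, then $\Rch(\psi)=\Rch(\Phi)$ by Lemma \ref{lem:embezzle}, and Theorem \ref{thm:epr} gives undecidability.

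Now let $\mathcal G(\psi)=\kappa^\Z$ with $\kappa>1$. Given a Turing machine, compute the system of Lemma \ref{lem:system}. Take $J$ and $\zeta$ from Lemma \ref{lem:resonance} for $\eta=c/(4|\Gamma|)$. Define
\[
\mathsf D(w)=\bigoplus_{uv\in\Gamma}\ \bigoplus_{|j|\le J}\ \bigoplus_{z\in\{0,\zeta\}}(w_uS_j+w_vT_{j,z})\oplus(w_uS_j^T+w_vT_{j,z}^T),
\]
and let $F=\mathsf D(E)$. Compute an integer $C'\geq1$ with $\|\mathsf D(w)\|\le C'\|w\|$ for all $w$. The same bound then holds for tuples of matrices. Let $\epsilon=\zeta^4/(4C'^2)$.

Suppose the projections $\mathbf e$ satisfy the system. For an edge $uv$, the projections $e_u$ and $e_v$ are orthogonal. So each block of $\mathsf D(\mathbf e)$ has singular values in $\{0,1,\kappa^j\}$. By Lemma \ref{lem:embezzle}, the normalization of $\mathsf D(\mathbf e)$ lies in $\Rch(\psi)$, and $\val_\psi(F)=1$.

Suppose the system is frustrated. We claim that $\val_\psi(F)\le1-\epsilon$. Otherwise there are a ladder $\Lat$ and an $\Lat$-matrix $Y$ of norm one whose projection $(\Pi_F\otimes I)Y=\mathsf D(W)$, with $W\in E\otimes\M$, satisfies $\|Y-\mathsf D(W)\|\le\sqrt\epsilon$. Then $\|W\|\ge1/(2C')$. Divide $W$, $Y$ and $\Lat$ by $\|W\|$. Now $\|W\|=1$, and $\mathsf D(W)$ is within $2C'\sqrt\epsilon=\zeta^2$ of an $\Lat$-matrix. By \eqref{eq:mirsky}, so is each of its blocks.

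For each edge $uv$, the first family of blocks lets us apply Lemma \ref{lem:resonance} to $(W_u,W_v)$. The second family, after transposition, lets us apply it to $(W_u^T,W_v^T)$. We get $\|W_u^\dagger W_v\|_1\le\eta$ and $\|W_uW_v^\dagger\|_1\le\eta$. Hence $\delta(W)\le2|\Gamma|\eta=c/2$, a contradiction.

An entangled pure state has a common bit, so Lemma \ref{lem:list} applies with $a=1$ and $\gamma=\epsilon/2$. If the machine halts, the list meets $\Rch(\psi)$. If it does not, all members have trace distance at least $\epsilon/2$ from $\Rch(\psi)$.
\end{proof}

In this proof the accuracy $\epsilon$ depends on the machine and is part of the input.

\begin{example}
Any two positive numbers lie in a geometric progression, so $\LST(\psi)$ is undecidable for every entangled two-qubit pure state with algebraic entries. It is also undecidable for the seed with squared Schmidt coefficients $(1/7,2/7,4/7)$. The seed with squared coefficients $(1/6,2/6,3/6)$ generates every state.
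\end{example}

\section{The case that the seed is mixed}

We now let the seed be noisy. Such a seed need not generate even one EPR pair, so the parties can no longer carry out the protocols for the yes-instances above. They can still carry them out with constant probability, and the gap in Theorem \ref{thm:spread} is large enough for this to suffice.

\begin{theorem}\label{thm:mixed}
Let $\rho$ be a bipartite state with algebraic entries.
\begin{enumerate}
\item[(i)] Suppose one marginal of $\rho$ is maximally mixed and $\rho$ has a coherent common bit. Then $\LST(\rho)$ is undecidable, already for a fixed $\epsilon>0$ depending only on $\rho$.
\item[(ii)] Suppose $\rho$ acts on $\C^d\otimes\C^d$, both marginals are maximally mixed, and $\rho$ has no coherent common bit. Then $\LST(\rho)$ is decidable.
\end{enumerate}
\end{theorem}

\subsection{When the seed has a coherent common bit}

For dephased EPR pairs, a simulation with the following loss was given in \cite{DJQ26}.

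\begin{lemma}\label{lem:onehot}
If $\rho$ has a coherent common bit, then there is $\mu>0$ such that $\val_\rho(F)\ge\mu^2\val_\Phi(F)$ for every $F$.
\end{lemma}
\begin{proof}
Let $(P,Q)$ be the coherent common bit. The state $\rho$ is supported on the range of $P\otimes Q+P^\perp\otimes Q^\perp$, and its off-diagonal block is nonzero. So there are contractions $x=PxP^\perp$ and $y=QyQ^\perp$ with $\omega=\tr(\rho(x\otimes y))\ne0$. Let Alice apply the channel into a qubit whose adjoint sends $\ket0\bra0$, $\ket0\bra1$, $\ket1\bra1$ to $P$, $x$, $P^\perp$. It is completely positive because $\left(\begin{smallmatrix}P&x\\x^\dagger&P^\perp\end{smallmatrix}\right)\ge0$. Bob does the same with $Q$ and $y$. The result is supported on the span of $\ket{00}$ and $\ket{11}$, with diagonal entries $p,1-p>0$ and off-diagonal entries of modulus $|\omega|$.

On two copies of this state, each party measures the parity of its two qubits. The outcomes agree. If they are odd, the remaining state is, after relabeling,
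\[
\Phi_\mu=\tfrac12\big(\ket{00}\bra{00}+\ket{11}\bra{11}\big)+\tfrac\mu2\big(\ket{00}\bra{11}+\ket{11}\bra{00}\big),\qquad\mu=\frac{|\omega|^2}{p(1-p)} .
\]
Repeating until the outcome is odd shows $\Phi_\mu\in\Rch(\rho)$.

Now take $N=2^s$ copies of $\Phi_\mu$, indexed by $i\in\mathbb F_2^s$. Their joint state is
\[
2^{-N}\sum_{z,z'\in\{0,1\}^N}\mu^{|z\oplus z'|}\,\ket{z,z}\bra{z',z'} ,
\]
where $|\cdot|$ is the Hamming weight. Let $\phi(z)=\sum_iz_i\,i\in\mathbb F_2^s$, and let $z^*$ be $z$ with the bit at position $\phi(z)$ flipped. Then $z\mapsto(z^*,\phi(z))$ is a bijection onto $\ker\phi\times\mathbb F_2^s$, and distinct strings with the same $z^*$ differ in exactly two positions. Both parties apply this bijection and discard $z^*$. They are left with
\[
\mu^2\,\Phi^{\otimes s}+(1-\mu^2)\,2^{-s}\sum_i\ket{i,i}\bra{i,i} .
\]
A protocol for $s$ EPR pairs, run on this state, keeps at least a fraction $\mu^2$ of its value.
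\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}(i)]
Say Alice's marginal is maximally mixed. A purification of $\rho$ whose purifying system belongs to Bob is flat. Hence $\rho\in\Rch(\Phi)$, and by Lemma \ref{lem:onehot},
\[
\mu^2\val_\Phi(F)\le\val_\rho(F)\le\val_\Phi(F)\qquad\text{for every }F .
\]
Fix a rational $a$ with $0<a\le\mu^2$. Given a Turing machine, compute its system and choose $r\ge72C/a$. If the machine halts, Theorem \ref{thm:spread} gives $\val_\Phi(F_r)=1$, so $\val_\rho(F_r)\ge a$. If it does not, Theorem \ref{thm:spread} and Lemma \ref{lem:comm} give $\val_\rho(F_r)\le18C/r\le a/4$.

Apply Lemma \ref{lem:list} with $\gamma=a/4$. In the first case the list meets $\Rch(\rho)$. In the second, all its members have trace distance at least $\epsilon=a/2$ from $\Rch(\rho)$.
\end{proof}

\subsection{When no common bit is coherent}

\begin{proof}[Proof of Theorem \ref{thm:mixed}(ii)]
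If $(P,Q)$ is a common bit of $\rho$, then $\rho$ is a direct sum of two blocks, on the ranges of $P\otimes Q$ and $P^\perp\otimes Q^\perp$. Since $\tr P/d=\tr Q/d$, each normalized block has equal local dimensions and maximally mixed marginals. A coherent common bit of a block would also be one of $\rho$. Continuing in this way, we write $\rho=\bigoplus_{j=1}^lp_j\rho_j$ with locally orthogonal supports, where no $\rho_j$ has a common bit.

Each $\rho_j$ of local dimension at least two has maximal correlation below one. Indeed, its marginals are maximally mixed, so its maximal correlation is the largest singular value of the real bilinear form $\tr(\rho_j(X\otimes Y))$ on traceless Hermitian matrices, with the normalized Hilbert--Schmidt norms. If that value were one, nonzero traceless Hermitian $X,Y$ would satisfy $\tr(\rho_j(X\otimes I-I\otimes Y)^2)=0$. Then $(X\otimes I)\rho_j=(I\otimes Y)\rho_j$. The same identity would hold for every polynomial in $X$ and the same polynomial in $Y$, and a spectral projection would give a common bit.

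Maximal correlation tensorizes \cite{Bei13}. So $\tau=\bigotimes_j\rho_j$ is either one-dimensional or covered by (F4). In both cases, by testing the points of a fine net, we can compute a finite set within any prescribed Hausdorff distance of $\Rch(\tau)$ in a given target dimension.

If $l=1$, then $\rho=\tau$. If $l\ge2$, then in each dimension $\Rch(\rho)$ is the convex hull of $\Rch(\tau)$. For one inclusion, condition on the block labels of $\rho^{\otimes N}$: the remaining state is locally obtainable from $\tau^{\otimes N}$. For the other, measuring the labels provides both shared randomness and copies of $\tau$. In either case the distance from a target to $\Rch(\rho)$ can be computed to any accuracy.
\end{proof}

\begin{example}
Let $\rho$ be a mixture of the four Bell states with algebraic weights. It has a common bit exactly when at most two weights are nonzero. In that case it is locally equivalent to $\Phi_\mu$, where $\mu$ is the difference of the two largest weights. So $\LST(\rho)$ is undecidable exactly when $\rho$ is entangled and has rank at most two.
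\end{example}

In part (i), the maximally mixed marginal was used only to show $\rho\in\Rch(\Phi)$, so the conclusion holds for every seed in $\Rch(\Phi)$ with a coherent common bit. We do not know whether $\LST(\rho)$ is undecidable when $\rho$ is a partially entangled two-qubit pure state that has been slightly dephased in its Schmidt basis.

\end{document}
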